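# End-to-end guarantees for data-driven control of bilinear systems without confidence sets

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end guarantees in indirect data-driven control are usually obtained by making the controller robust against a confidence set, whose radius grows with the state dimension $n$. We show that this is unnecessary for bilinear systems identified under Gaussian noise that is independent of the regressors. Suppose that a controller, a region of attraction and a decay rate for the noise-free closed loop are chosen independently of the data used to check them. The standard robust matrix inequality, evaluated at the dimension-free radius $(12+5\log(1/\delta))^{1/2}$, then certifies a false claim with probability at most $\delta$.

For well-conditioned experiments and a stabilizable linear part, we obtain a certified, regionally stabilizing controller from $\widetilde O(\sigma^2(H+m\gamma^2))$ samples per experiment. Here $\sigma$ is the noise level, $m$ the number of inputs, $\gamma$ the optimal closed-loop $\mathcal H_\infty$ norm of the linear part, and $H\le n\gamma^2$ the peak squared Frobenius norm of the pseudoinverse of the Hautus matrix. In this regime, the usual confidence-set designs need $\widetilde\Omega(\sigma^2n\gamma^2)$ samples, which can be larger by a factor of $n$ up to logarithms. On every such system, any sound procedure using these experiments needs $\widetilde\Omega(\sigma^2(H-\gamma^2))$ samples. On an explicit family of systems, both terms of our bound are necessary.

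## 1 Introduction

Bilinear models describe many physical processes, and they also serve as lifted surrogates of nonlinear systems. In the second role their state dimension is large, while the number of inputs and of critical modes is often small. It is therefore important to know how much data a closed-loop guarantee requires in high dimension.

The established route to such a guarantee has two steps. One constructs a set that contains the true system with high probability, and then designs a controller for every member of that set. Chatzikiriakos et al. (2024) carried this out for bilinear systems with stochastic data. Their experiments show that the required data length depends strongly on the error bound that is used. This raises the question studied here: how short can the data be for *any* valid end-to-end guarantee?

**Related works.** The two-step approach was developed for linear systems by Dean et al. (2020). For bilinear systems, Sattar et al. (2022) bound the identification error along a trajectory. Chatzikiriakos et al. (2024) combine constant-input experiments with the robust design of Strässer et al. (2023), and Sattar et al. (2026) survey the area. Recent work sharpens the error bounds themselves (Simpson et al., 2026; Zhou and Tu, 2026). Such improvements cannot remove the dimension, because the normalized least-squares error has spectral norm of order at least $\sqrt n$. The same norm enters the stability conditions for certainty equivalence of Mania et al. (2019) and Simchowitz and Foster (2020), and the spectral radius bounds of Xu et al. (2021).

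Tsiamis et al. (2022) and Zeng et al. (2023) construct linear systems that are hard to stabilize from data. Tu et al. (2018) give minimax lower bounds for estimating an $\mathcal H_\infty$ norm. Hu et al. (2022) and Toso et al. (2025) reduce the dependence on $n$ by learning only an unstable subspace, under additional spectral assumptions or with a different kind of access to the system.

Several results outside control motivate our approach. Isolated eigenvalues are much less sensitive to unsymmetric noise than its norm suggests (Chen et al., 2021), and the Frobenius norm of the resolvent governs the limiting spectrum of deformed i.i.d. matrices (Bordenave and Capitaine, 2016). Critical values that are unaffected by the number of nuisance directions appear in the subset tests studied by Guggenberger et al. (2012) and, in geometric form, in Klartag (2018). Our proofs use the change of a Gaussian measure along a flow (cf. Cruzeiro, 1983), the genus expansion of Gaussian moments, the classical logarithmic estimate for the Riesz projection, and the second-moment method (Ingster and Suslina, 2003).

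**Contribution.** We prove three results for Gaussian noise that is independent of the regressors. As in Chatzikiriakos et al. (2024), the guarantees concern the noise-free closed loop.

1. If the claim to be certified is fixed independently of the data, the robust linear matrix inequality (LMI) may be evaluated at a radius that depends only on the failure probability (Theorem 2). The uncertainty set need not contain the true system. It only has to reproduce a failure of the true system, and we show that this costs three degrees of freedom. To our knowledge, this is new for linear systems as well.
2. For well-conditioned experiments and a stabilizable linear part, a certainty-equivalent controller passes this test after $\widetilde O(\sigma^2(H+m\gamma^2))$ samples per experiment (Theorem 7). The usual confidence-set designs remain infeasible up to $\widetilde\Omega(\sigma^2n\gamma^2)$ samples (Corollary 8).
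3. For these experiments, the new bound is optimal up to logarithms on every system with $H\ge2m\gamma^2$ (Theorem 9). It is also optimal up to logarithms on a family in which either term can dominate (Section 5).

**Outline.** Section 2 describes the data and the certificate. Section 3 establishes the dimension-free radius. Section 4 treats the controller design and the upper and lower bounds on the sample size. Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The spectral norm, Frobenius norm, adjoint and pseudoinverse are $\|\cdot\|$, $\|\cdot\|_F$, $(\cdot)^*$ and $(\cdot)^+$. Sequences carry the $\ell_2$ inner product and norm. For a matrix function analytic on the closed unit disc, $\|M\|_\infty=\max_{|\zeta|\le1}\|M(\zeta)\|$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors, and $\delta\in(0,1)$ throughout.

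## 2 Problem setup

Consider the unknown system
$$
x_+=Ax+Bu+A_{ux}(u\otimes x)+w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$
where $A_{ux}=[A_1\ \cdots\ A_m]$. With $\Theta=[A\ \ B\ \ A_{ux}]$ and $\varphi=(x,u,u\otimes x)\in\mathbb R^d$, this reads $x_+=\Theta\varphi+w$. We call $\theta=[A\ \ B]$ the linear part. A *batch* is a finite set of observed transitions with regressors $\varphi^{(j)}$.

**Assumption 1.** The noise vectors are i.i.d. $\mathcal N(0,\Sigma_w)$ with $0\prec\Sigma_w\preceq\sigma^2I$, where $\sigma$ is known. They are independent of all sampled states and inputs. In each batch, $\Gamma=\sum_j\varphi^{(j)}\varphi^{(j)\top}$ is invertible.

We condition on the regressors throughout. The least-squares estimate from one batch is then
$$
\hat\Theta=\Theta+C_wG\,\Sigma^{1/2},\qquad \Sigma=\sigma^2\Gamma^{-1}, \tag{2}
$$
where $G$ is standard Gaussian and $C_w=\Sigma_w^{1/2}/\sigma$ is an invertible contraction.

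Assumption 1 suffices for Section 3. To count samples, we use the experiments of Chatzikiriakos et al. (2024).

**Assumption 2.** Each batch consists of $m+1$ experiments with $T$ samples each. Experiment $0$ uses $u=0$, and experiment $i\ge1$ uses $u=e_i$. Let $\Gamma_0$ be the Gram matrix of the states $x$ in experiment $0$, and let $\Gamma_i$ be that of the vectors $(x,1)$ in experiment $i$. Then $\frac T2I\preceq\Gamma_i\preceq2TI$ for all $i$.

For standard Gaussian states, these inequalities hold with probability at least $1-\delta$ once $T$ exceeds a universal multiple of $n+\log(m/\delta)$ (Vershynin, 2010, Theorem 5.39).

Write a general vector of $\mathbb R^d$ as $\varphi=(x,u,p)$ with $p=(p_1,\dots,p_m)$. The change of coordinates $\varphi\mapsto(x-\sum_ip_i,(p_1,u_1),\dots,(p_m,u_m))$ makes $\Gamma$ block diagonal. With $\varepsilon^2=2\sigma^2/T$, we obtain
$$
|\varphi|_\Sigma^2=\sigma^2\Big|x-\sum_ip_i\Big|^2_{\Gamma_0^{-1}}+\sigma^2\sum_i|(p_i,u_i)|^2_{\Gamma_i^{-1}}
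\le\varepsilon^2\big(2|x|^2+2|u|^2+3m|p|^2\big). \tag{3}
$$
The equality in (3) also shows that the estimation errors of $\theta$, of $A$ and of each $A+A_i$ are distributed as
$$
\varepsilon\,C_1GC_2, \tag{4}
$$
where $C_1,C_2$ are deterministic contractions and $G$ is standard Gaussian of the size of the estimated matrix.

Next we specify the claims to be certified. A *candidate* is a tuple $(K,K_p,\Lambda,Q,Q_0,\alpha)$ with $\Lambda\succeq0$, $Q_0\succeq Q\succ0$ and $\alpha\in(0,1)$, such that the controller
$$
\kappa(x)=\big(I-K_p(I_m\otimes x)\big)^{-1}Kx
$$
is defined on $\mathcal X=\{x:|x|_Q\le1\}$. Thus $u=\kappa(x)$ solves $u=Kx+K_p(u\otimes x)$. The candidate is *valid* if the true closed loop with $w=0$ satisfies
$$
|x_t|_Q\le\alpha^t|x_0|_{Q_0}\qquad\text{for all }t\ge0\text{ and all }|x_0|_{Q_0}\le1. \tag{5}
$$
Validity gives exponential stability, a region of attraction, and satisfaction of the constraint $x_t\in\mathcal X$.

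The candidate is *certified at radius $\rho$* if there exist $P$, $\lambda\ge0$ and $\tau>0$ such that $Q\preceq P\preceq Q_0$ and
$$
|\hat\Theta\varphi+r|_P^2-\alpha^2|x|_P^2+\lambda\big(|u|_\Lambda^2-|p|^2_{\Lambda\otimes Q}\big)+\tau\big(\rho^2|\varphi|_\Sigma^2-|r|^2\big)\le0 \tag{6}
$$
for all $(x,p,r)$, where $u=Kx+K_pp$ and $\varphi=(x,u,p)$.

This is an LMI in $(P,\lambda,\tau)$, of the S-procedure type used by Strässer et al. (2023) and Chatzikiriakos et al. (2024). The usual argument chooses $\rho$ so large that the true residual $r=(\Theta-\hat\Theta)\varphi$ satisfies $|r|\le\rho|\varphi|_\Sigma$ for all $\varphi$. By (2), this requires $\rho^2$ of order at least $n$ when $\Sigma_w=\sigma^2I$.

## 3 Dimension-free finite sample certificates

An invalid candidate has a trajectory that violates (5). If the candidate is independent of the data, so is this trajectory. We show that the estimated system, driven by a small residual, has a trajectory that violates (5) at least as much. The two trajectories may be far apart, since only three linear functionals have to agree.

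### 3.1 Matching linear functionals of a trajectory

Fix a horizon $L\ge1$ and deterministic matrices $A_0,C\in\mathbb R^{n\times n}$ and $J\in\mathbb R^{d\times n}$, with $C$ invertible. For $G\in\mathbb R^{n\times d}$ and $e=(e_0,\dots,e_{L-1})$, let
$$
\xi_0=0,\qquad \xi_{t+1}=(A_0+CGJ)\xi_t+Ce_t. \tag{7}
$$
Define $\mathcal Se=(\xi_1,\dots,\xi_L)$ and $\mathcal Re=(J\xi_0,\dots,J\xi_{L-1})$. Matrices act on sequences term by term.

**Lemma 1.** *Let $G$ be standard Gaussian, and let $y=(y_0,\dots,y_{L-1})\neq0$ be deterministic. Let $\mathcal W$ be a deterministic subspace of codimension $k$ such that $\sum_{t<L}y_t^\top J\xi_t=0$ for all $(\xi_1,\dots,\xi_L)\in\mathcal W$. Fix $\rho>0$. With probability at least $1-\exp(3k/4-\rho^2/5)$, either $\|\mathcal R\|>1/\rho$, or there is a sequence $\pi$ with*
$$
\mathcal S(Gy-\pi)\in\mathcal W,\qquad \|\pi\|\le\rho\,\|y+\mathcal R(Gy-\pi)\|. \tag{8}
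$$

*Proof.* By homogeneity, assume $\|y\|=1$. If $k=0$, take $\pi=0$. Let $k\ge1$.

The operator $\mathcal S$ is polynomial in $G$ and always invertible. Hence the orthogonal projection $\Pi$ onto $\mathcal S^*\mathcal W^\perp$ has rank $k$, is smooth in $G$, and has kernel $\mathcal S^{-1}\mathcal W$. Set
$$
\pi=\Pi Gy,\qquad y'=y+\mathcal R(Gy-\pi),
$$
$$
\beta=\|\pi\|,\qquad Y=\|y'\|,\qquad S=\beta/Y,\qquad g=\|\mathcal R\|.
$$
The first condition in (8) holds by construction. It implies $y'-y\perp y$, so $Y\ge1$. It remains to bound the probability of
$$
\mathcal E=\{g\le1/\rho,\ S\ge\rho\}.
$$
We do this by moving $\mathcal E$ along a flow that increases its Gaussian measure.

**Derivatives.** Consider a direction $\Delta\in\mathbb R^{n\times d}$ and put $\mathcal B=\mathcal R^*\Delta^\top$. From (7), $\mathrm d\mathcal S=\mathcal S\Delta\mathcal R$ and $\mathrm d\mathcal R=\mathcal R\Delta\mathcal R$. Thus $\mathrm d\mathcal S^*=\mathcal B\mathcal S^*$, which gives
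$$
\mathrm d\Pi=(I-\Pi)\mathcal B\Pi+\Pi\mathcal B^*(I-\Pi).
$$
Consequently,
$$
\mathrm d\pi=\Pi\Delta y'+(I-\Pi)\mathcal B\pi,\qquad
\mathrm dy'=\mathcal R(I-\Pi)(\Delta y'-\mathcal B\pi). \tag{9}
$$
On the open set $\{\beta>0\}$, and for $\|\Delta\|_F\le1$, it follows that
$$
|\mathrm d\beta|\le Y,\quad |\mathrm dY|\le gY(1+gS),\quad |\mathrm dS|\le1+gS(1+gS),\quad\|\mathrm d\mathcal R\|\le g^2. \tag{10}
$$

**A vector field with small divergence.** On $\{\beta>0\}$, let $q=\pi/\beta$ and $\nu(G)=\sum_tq_ty_t^\top$. Then $\|\nu\|_F\le1$ and $\langle G,\nu\rangle_F=\langle q,Gy\rangle=\beta$. By (9),
$$
\mathrm dq=\beta^{-1}(\Pi-qq^*)\Delta y'+(I-\Pi)\mathcal Bq.
$$
Extend $q=q^1$ to an orthonormal basis $q^1,\dots,q^k$ of the range of $\Pi$. Let $\Delta$ run through the $nd$ matrix units. Then $\operatorname{div}\nu=\sum_\Delta\langle\mathrm dq,\Delta y\rangle$ equals
$$
\frac1\beta\sum_{i=2}^k\sum_\Delta\langle q^i,\Delta y'\rangle\langle q^i,\Delta y\rangle
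-\sum_{i=1}^k\sum_\Delta\langle q,\Delta\mathcal Rq^i\rangle\langle q^i,\Delta y\rangle
+\sum_\Delta\langle q,\Delta\mathcal R\Delta y\rangle. \tag{11}
$$
For any sequences $a,a',b,b'$,
$$
\Big|\sum_\Delta\langle a,\Delta b\rangle\langle a',\Delta b'\rangle\Big|
=\Big|\Big\langle\sum_ta_tb_t^\top,\sum_ta'_tb_t'^\top\Big\rangle_F\Big|\le\|a\|\|b\|\|a'\|\|b'\|.
$$
The first two terms of (11) are therefore at most $(k-1)/S$ and $kg$ in absolute value.

For the third term, note that $\mathcal R$ is block Toeplitz with blocks $R_{t-s}\in\mathbb R^{d\times n}$, and that $\sum_\Delta\Delta R\Delta=R^\top$ for every $R\in\mathbb R^{d\times n}$. Hence $\sum_\Delta\Delta\mathcal R\Delta$ has blocks $R_{t-s}^\top$. This operator is $\mathcal R^*$ conjugated by time reversal, so its norm is $g$. We conclude that
$$
|\operatorname{div}\nu|\le(k-1)/S+(k+1)g. \tag{12}
$$

**The flow.** Start at a point of $\mathcal E$ and follow $\mathrm dG/\mathrm ds=-\nu(G)$ for $0\le s\le\rho/4$. By (10), $g(s)\le1/(\rho-s)$. Whenever $S(s)\le\rho-3s$, we have $gS\le1$ and hence $\mathrm dS/\mathrm ds\ge-3$. Since $S(0)\ge\rho$, this gives
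$$
\beta(s)\ge S(s)\ge\rho-3s\ge\rho/4.
$$
The speed is at most one, so the flow exists on the whole interval. Moreover, $\beta(0)\ge\rho$ and $\mathrm d\log\beta/\mathrm ds\ge-1/S$ yield $\beta(s)\ge\rho(1-3s/\rho)^{1/3}$.

By Liouville's formula, the logarithm of the Gaussian density times the Jacobian of the flow has derivative $\beta-\operatorname{div}\nu$. By (12), its total increase is at least
$$
\frac{\rho^2}4\big(1-4^{-4/3}\big)-\frac{k-1}3\log4-(k+1)\log\frac43\ \ge\ \frac{\rho^2}5-\frac{3k}4.
$$
The flow map at time $\rho/4$ is a diffeomorphism from an open set containing $\mathcal E$ onto its image. The image of $\mathcal E$ has probability at most one. A change of variables therefore gives $\mathbb P[\mathcal E]\exp(\rho^2/5-3k/4)\le1$. $\square$

### 3.2 Certification at a dimension-free radius

**Theorem 2.** *Consider system (1) and a batch satisfying Assumption 1. Let the candidate be independent of the noise in this batch, and set*
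$$
\rho_\delta=\sqrt{12+5\log(1/\delta)}.
$$
*Then the probability that the candidate is certified at radius $\rho_\delta$ but is not valid is at most $\delta$.*

*Proof.* Condition on the candidate and suppose that it is invalid. Choose $x_0$ for which (5) fails, and let $L$ be the first time at which it does. Then $x_0\ne0$ and $L\ge1$. For $t<L$ we have $x_t\in\mathcal X$, so $u_t=\kappa(x_t)$ and $p_t=u_t\otimes x_t$ are defined.

Let a bar denote multiplication by $\alpha^{-t}$. This deterministic trajectory satisfies
$$
\bar x_{t+1}=\alpha^{-1}\Theta\bar\varphi_t,\qquad|\bar p_t|_{\Lambda\otimes Q}\le|\bar u_t|_\Lambda\quad(t<L),\qquad|\bar x_L|_Q>|x_0|_{Q_0}. \tag{13}
$$
Let $J_0=[I;K;0]$. We apply Lemma 1 with
$$
A_0=\alpha^{-1}\Theta J_0,\qquad C=\alpha^{-1}C_w,\qquad J=\Sigma^{1/2}J_0,\qquad y_t=\Sigma^{1/2}\bar\varphi_t,
$$
and with $\mathcal W$ defined by the three equations
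$$
\bar x_L^\top Q\xi_L=0,\qquad\sum_{t<L}\bar u_t^\top\Lambda K\xi_t=0,\qquad\sum_{t<L}y_t^\top J\xi_t=0. \tag{14}
$$
The exceptional event has probability at most $\exp(9/4-\rho_\delta^2/5)\le\delta$. We show that certification is impossible outside it.

Suppose that the candidate is certified. Consider any sequences with $x'_{t+1}=\alpha^{-1}(\hat\Theta\varphi'_t+r_t)$, where $\varphi'_t=(x'_t,u'_t,p'_t)$ and $u'_t=Kx'_t+K_pp'_t$. Summing (6) gives
$$
\alpha^2\big(|x'_L|_P^2-|x'_0|_P^2\big)+\lambda\sum_{t<L}\big(|u'_t|^2_\Lambda-|p'_t|^2_{\Lambda\otimes Q}\big)+\tau\sum_{t<L}\big(\rho_\delta^2|\varphi'_t|^2_\Sigma-|r_t|^2\big)\le0. \tag{15}
$$
First take $x'_0=0$, $p'=0$ and $r=C_we$. By (2), $x'$ solves (7), so (15) yields $\rho_\delta\|\mathcal Re\|\le\|e\|$. Thus $\|\mathcal R\|\le1/\rho_\delta$, and Lemma 1 provides $\pi$ satisfying (8).

Now let $\xi=\mathcal S(Gy-\pi)$ and take
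$$
x'=\bar x+\xi,\qquad p'=\bar p,\qquad r=-C_w\pi.
$$
Then $\varphi'=\bar\varphi+J_0\xi$, and the required recursion follows from (2), (7) and (13). The last sum in (15) is nonnegative by (8). The first sum is nonnegative as well, because (14) and (13) give
$$
\sum_t|\bar u_t+K\xi_t|_\Lambda^2\ge\sum_t|\bar u_t|_\Lambda^2\ge\sum_t|\bar p_t|^2_{\Lambda\otimes Q}.
$$
Hence $|x'_L|_P\le|x_0|_P$. The first equation in (14) now implies
$$
|\bar x_L|_Q\le|x'_L|_Q\le|x'_L|_P\le|x_0|_P\le|x_0|_{Q_0},
$$
which contradicts (13). $\square$

The variables $P$, $\lambda$ and $\tau$ may depend arbitrarily on the data. The theorem establishes (5), but it does not assert that $P$ is a Lyapunov matrix of the true system. Indeed, for $\Sigma_w=\sigma^2I$ the set $\{\Theta':\|(\Theta'-\hat\Theta)\Sigma^{-1/2}\|\le\rho_\delta\}$ contains $\Theta$ with probability at most $\mathbb P[\chi_n^2\le\rho_\delta^2]$, which tends to zero as $n$ grows.

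*Remark.* The radius is optimal up to the factor $\sqrt{5/2}$ as $\delta\to0$. Take $n=m=1$, $\Sigma_w=\sigma^2$, $K=K_p=0$ and $\Lambda=Q=Q_0=1$. The candidate is valid only if $|A|\le\alpha$. It is certified, with $\lambda$ large, whenever $|\hat A|+\rho\sqrt{\Sigma_{11}}<\alpha$. Letting $A\downarrow\alpha$ and then $\Sigma_{11}\to0$ shows that $\rho$ must be at least the $(1-\delta)$-quantile of $\mathcal N(0,1)$.

### 3.3 Implications for other nonlinear systems

The proof uses bilinearity only through the inequality for $\bar p_t$ in (13). Consider $x_+=\Theta\,(x,u,p(x,u))+w$ with a known nonlinearity $p$ and the controller $u=Kx$. Suppose that $|p(x,Kx)|\le|Zx|$ on $\mathcal X$, for a matrix $Z$ fixed together with the candidate. Replace the bracket multiplying $\lambda$ in (6) by $|Zx|^2-|p|^2$, and the second equation in (14) by $\sum_t\bar x_t^\top Z^\top Z\xi_t=0$. The same proof gives Theorem 2 with the same radius, whatever the number of components of $p$.

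## 4 Controller design for bilinear systems

Theorem 2 saves samples only if a good candidate can be found, and can pass the test, while the spectral norm of the identification error is still too large for a small-gain argument. This section proves both.

### 4.1 Complexity parameters

Assume that $\theta=[A\ \ B]$ is stabilizable. For a stabilizing gain $K$, let
$$
M_K^\theta(\zeta)=\begin{bmatrix}I\\K\end{bmatrix}\big(I-\zeta(A+BK)\big)^{-1}.
$$
Define
$$
\gamma=\gamma(\theta)=\inf_K\|M_K^\theta\|_\infty,\qquad
H=\max_{|z|=1}\operatorname{tr}\big((zI-A)(zI-A)^*+BB^\top\big)^{-1},\qquad
\mathcal C=H+m\gamma^2.
$$
Here $\gamma\ge1$, and $1/\gamma$ is the optimal small-gain margin. The quantity $H$ sums the inverse squared singular values of the Hautus matrix, so it weights each direction by its own margin.

We collect three facts. Put $E=[I\ \ 0]$ and $F(\zeta)=E-\zeta\theta$. Let $M=M_K^\theta$ satisfy $\|M\|_\infty\le g$.

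First, $FM=I$ gives the orthogonal decomposition $M=F^++(I-F^+F)M$. Its second term has rank at most $m$. On the unit circle, $\|F^+\|_F^2\le H$. By the maximum principle,
$$
\|M(\zeta)\|_F^2\le H+mg^2\qquad(|\zeta|\le1). \tag{16}
$$

Second, we use $F^+=F^+FM$ and $\|M(0)\|_F^2\ge n$, and take the infimum over $K$. For $|\zeta|\le1$, this gives
$$
\|F(\zeta)^+\|\le\gamma,\qquad\|F(\zeta)^+\|_F^2\le\mathcal C,\qquad H\le n\gamma^2,\qquad n\le\mathcal C. \tag{17}
$$

Third, let $s=1+1/(2g)$ and $A_K=A+BK$. The identity $I-s\zeta A_K=s(I-\zeta A_K)-(s-1)I$ shows that $M$ is analytic on $|\zeta|\le s$, with
$$
M(s\zeta)=U(\zeta)M(\zeta),\qquad U=\big(sI-(s-1)ME\big)^{-1},\qquad\|U\|_\infty\le2. \tag{18}
$$

### 4.2 Certainty equivalence beyond the small-gain regime

Let $\hat\theta=\theta+\Delta$, where $\Delta$ has the form (4). The first lemma treats a gain that does not depend on $\Delta$.

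**Lemma 3.** *Let $K$ be a deterministic stabilizing gain with $\|M_K^\theta\|_\infty\le g$, and put $f=H+mg^2$. Let $\mathcal D$ be a finite set of deterministic complex matrices with $n+m$ rows, each satisfying $\|D\|\le1$ and $\|D\|_F^2\le f/g^2$. Suppose that $0<\eta\le1/8$ and*
$$
140\,\varepsilon^2fk\le\eta^2,\qquad k=\big\lceil\log\big(5f(|\mathcal D|+2)/\delta\big)\big\rceil.
$$
*Then, with probability at least $1-\delta$, the gain $K$ stabilizes $\hat\theta$ and*
$$
\|M_K^{\hat\theta}\|_\infty\le2g,\qquad\|M_K^{\hat\theta}\Delta D\|_\infty\le2\eta\quad\text{for all }D\in\mathcal D.
$$

*Proof.* See Appendix A. $\square$

A gain computed from $\hat\theta$ could overfit the noise. The linear-quadratic regulator (LQR) with unit weights avoids this, because it is optimal for all initial states simultaneously.

**Lemma 4.** *Let $\hat\theta$ be any pair, and let $K$ be a stabilizing gain for it with $\|M_K^{\hat\theta}\|_\infty\le g$. Let $\hat K$ be the LQR gain of $\hat\theta$ for the cost $\sum_t(|x_t|^2+|u_t|^2)$. Then, for every constant complex matrix $W$,*
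$$
\|M_{\hat K}^{\hat\theta}W\|_\infty\le5\log(eg)\,\|M_K^{\hat\theta}W\|_\infty.
$$

*Proof.* See Appendix B. $\square$

Lemma 4 is deterministic, so it applies to $W=\Delta D$. From now on, let $\ell=5\log(4e\gamma)$ and consider the condition
$$
T\ \ge\ c_0\,\sigma^2\,(H+m\gamma^2)\,\log^2(e\gamma)\,\log(e\mathcal C/\delta), \tag{19}
$$
where $c_0$ is a sufficiently large universal constant.

**Proposition 5.** *Let $\theta$ be stabilizable, and let Assumptions 1 and 2 and condition (19) hold. With probability at least $1-\delta/3$, the estimate $\hat\theta$ is stabilizable, its LQR gain $\hat K$ stabilizes $\theta$, and $\hat g=\|M_{\hat K}^{\hat\theta}\|_\infty$ satisfies*
$$
\|M_{\hat K}^\theta\|_\infty\le4\hat g,\qquad\hat g\le4\gamma\ell,\qquad\gamma(\hat\theta)\ge\frac{\gamma}{4\ell}.
$$

*Proof.* Fix $K$ with $\|M_K^\theta\|_\infty\le g=2\gamma$, so that $\mathcal C\le f\le4\mathcal C$. Take a $(1/\gamma)$-net of the closed unit disc with at most $9\gamma^2$ points. For each net point $\zeta'$, include in $\mathcal D$ the matrices
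$$
D_1=\frac{F(\zeta')^+}{2\gamma},\qquad D_2=I-F(\zeta')^+F(\zeta').
$$
They are admissible in Lemma 3, by (17) and because $D_2$ is an orthogonal projection of rank $m$.

Since $\gamma^2\le\mathcal C$, condition (19) allows us to apply Lemma 3 with $\eta=1/(16\ell)$ and failure probability $\delta/3$. On the resulting event, $\|M_K^{\hat\theta}\|_\infty\le4\gamma$. With $\hat M=M_{\hat K}^{\hat\theta}$, Lemma 4 gives
$$
\hat g\le4\gamma\ell,\qquad\|\hat M\Delta D\|_\infty\le1/8\quad(D\in\mathcal D).
$$

Let $|\zeta|\le1$, let $\zeta'$ be a nearest net point, and let $y=[I;\hat K]x$ with $x\in\mathbb C^n$. We have
$$
\zeta y=D_2\,\zeta y+2\gamma D_1\,\zeta F(\zeta')y,\qquad\zeta F(\zeta')y=\zeta'F(\zeta)y+(\zeta-\zeta')Ey.
$$
It follows that $|\zeta\hat M(\zeta)\Delta y|\le\frac38|y|+\frac\gamma4|F(\zeta)y|$. By the definition of $\hat M$, we also have $y=\hat M(\zeta)(F(\zeta)-\zeta\Delta)y$. Combining the two gives
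$$
|y|\le(2\hat g+\gamma/2)\,|F(\zeta)y|=(2\hat g+\gamma/2)\,\big|(I-\zeta(A+B\hat K))x\big|.
$$
This holds on the whole closed disc. Hence $\hat K$ stabilizes $\theta$, and $\gamma\le\|M_{\hat K}^\theta\|_\infty\le2\hat g+\gamma/2$. In particular, $\gamma\le4\hat g$ and $\|M_{\hat K}^\theta\|_\infty\le4\hat g$.

Finally, $\gamma(\hat\theta)\le4\gamma$. Applying Lemma 4 to gains that approach $\gamma(\hat\theta)$ yields $\hat g\le\ell\,\gamma(\hat\theta)$, which proves the last claim. $\square$

### 4.3 Sample complexity of certified stabilization

**Algorithm 6** (Indirect data-driven control without confidence sets).

1. Collect two batches and compute $\hat\Theta_1$ and $\hat\Theta_2$. Abstain if $\hat\theta_1$ is not stabilizable.
2. Let $K$ be the LQR gain of $\hat\theta_1$. Set $h=18\|M_K^{\hat\theta_1}\|_\infty$ and $b=\|\hat A_{ux,1}\|+\sqrt m$.
3. Form the candidate with $K_p=0$, $\Lambda=I$, $Q=6h^2b^2I$, $Q_0=h^2Q$ and $\alpha=h/(h+1)$.
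4. Return the candidate if the second batch certifies it at radius $\rho_\delta$. Otherwise abstain.

For this candidate, validity means that the true bilinear system under $u=Kx$ satisfies
$$
|x_t|\le h\Big(\frac h{h+1}\Big)^t|x_0|\qquad\text{whenever }|x_0|\le\frac1{\sqrt6\,h^2b}. \tag{20}
$$

**Theorem 7.** *Let both batches satisfy Assumptions 1 and 2.*

*(a) For every system (1) and every $T$, the probability that Algorithm 6 returns a candidate violating (20) is at most $\delta$.*

*(b) If $\theta$ is stabilizable and (19) holds, then with probability at least $1-\delta$ the algorithm returns a candidate with*
$$
h\le360\,\gamma\log(4e\gamma),\qquad b\le\|A_{ux}\|+2\sqrt m.
$$

*Proof.* Part (a) is Theorem 2. For part (b), we intersect three events, each with failure probability at most $\delta/3$.

**The gain.** The first event is that of Proposition 5 for the first batch. On it, $h=18\hat g\le72\gamma\ell$ and $\|M_K^\theta\|_\infty\le4\hat g$.

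Conditionally on the first batch, apply Lemma 3 to the second batch with $g=4\hat g$, $\mathcal D=\emptyset$ and $\eta=1/8$. This is permitted by (19), because $f\le256\ell^2\mathcal C$. On this second event, $K$ stabilizes $\hat\theta_2$ and $\|M_K^{\hat\theta_2}\|_\infty\le8\hat g$.

**The bilinear term.** A standard Gaussian $n\times n$ matrix has norm at most $2\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). By (4), (19) and $n,m\le\mathcal C$, there is a third event on which the errors of $A$ and of all $A+A_i$, in both batches, have norm at most $1/4$. Then both estimates of $A_{ux}$ have error at most $\sqrt m/2$, and
$$
\|\hat A_{ux,2}\|\le b\le\|A_{ux}\|+2\sqrt m.
$$

**Feasibility.** Let $\hat A_K=\hat\theta_2[I;K]$. By (18), the system $x_+=\alpha^{-1}(\hat A_Kx+e)$ with output $(x,u)=(x,Kx)$ is stable, and its $\ell_2$ gain is at most $16\hat g/\alpha<h$. The bounded real lemma (Zhou et al., 1996) provides $P_1\succ0$ with
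$$
|\hat A_Kx+e|^2_{P_1}-\alpha^2|x|^2_{P_1}+|x|^2+|u|^2\le h^2|e|^2\qquad\text{for all }x,e.
$$
Setting $e=0$ and $x=0$ in turn shows that $I\preceq P_1\preceq h^2I$.

Substitute $e=\hat A_{ux,2}p+r$, so that $|e|^2\le2b^2|p|^2+2|r|^2$. Condition (19) implies $8h^2\rho_\delta^2\varepsilon^2\le1$. By (3), the left-hand side of (6) with $(P,\lambda,\tau)=(P_1,\frac12,2h^2)$ is therefore at most
$$
-\tfrac12|x|^2+\big(2h^2b^2-3h^2b^2+\tfrac34m\big)|p|^2\le0.
$$
Multiplying $(P,\lambda,\tau)$ by $6h^2b^2$ preserves (6) and gives $Q\preceq P\preceq Q_0$. $\square$

The algorithm does not need to know $H$ or $\gamma$. If it abstains, it can be repeated on fresh batches with doubled $T$ and halved $\delta$. The total probability of a false claim is then at most $2\delta$. The region in (20) is not optimized, and Theorem 2 allows any other candidate computed from the first batch.

We now compare with confidence sets. Under Assumption 2, and for an input set containing zero, the ellipsoidal residual bound of Chatzikiriakos et al. (2024, Section 4.2) has a matrix $Q_\Delta\succeq n\varepsilon^2I$. Their design LMI contains the bounded real inequality for $Q_\Delta^{1/2}M_K^{\hat\theta}$ as a principal submatrix. It can therefore be feasible only if
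$$
\varepsilon\sqrt n\;\gamma(\hat\theta)\le1. \tag{21}
$$

**Corollary 8.** *Under the assumptions of Proposition 5, suppose that*
$$
T<\frac{\sigma^2n\gamma^2}{200\log^2(4e\gamma)}.
$$
*Then, with probability at least $1-\delta$, every design whose feasibility implies (21) is infeasible.*

*Proof.* By Proposition 5, $\varepsilon^2n\gamma(\hat\theta)^2\ge\sigma^2n\gamma^2/(8\ell^2T)>1$. $\square$

Pooling the two batches for such a design only replaces $T$ by $2T$.

### 4.4 Lower bounds

Fix the regressors of two batches satisfying Assumption 2, and let $\Sigma_w=\sigma^2I$. A *procedure* is any, possibly randomized, rule that either abstains or returns a feedback $\kappa$ that is continuous at the origin with $\kappa(0)=0$. It is *$\delta$-sound* if, for every system (1), it returns a feedback that is not locally exponentially stabilizing with probability at most $\delta$. Algorithm 6 is $\delta$-sound by Theorem 7(a).

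Let $s_1(z)\le\dots\le s_n(z)$ be the singular values of $zE-\theta$.

**Theorem 9.** *Let $\delta\le1/4$, and consider a system (1) with stabilizable $\theta$. If some $\delta$-sound procedure returns a feedback for this system with probability at least $1/2$, then*
$$
T\ge\frac{\sigma^2j}{64\,s_{2j}(z)^2}\qquad\text{for all }|z|\ge1\text{ and }1\le j\le n/2. \tag{22}
$$
*For real $z$ with $|z|\ge1$, also $T\ge\sigma^2/(64\,s_1(z)^2)$. In particular,*
$$
T\ge\frac{\sigma^2(H-\gamma^2)}{128\log(en)}. \tag{23}
$$

*Proof.* **Unstabilizable alternatives.** Put $Z=zE-\theta$. For a real matrix $\Delta=[\Delta_A\ \ \Delta_B]$, consider the system with linear part $\theta+\Delta$ and bilinear matrices $A_i-\Delta_A$. Suppose that $v^*\Delta=v^*Z$ for some $v\ne0$. Under any admissible feedback, this system satisfies
$$
v^*x_{t+1}=z\,v^*x_t+o(|x_t|).
$$
If $|x_t|\le c\alpha^t|x_0|$ held near the origin, then scaling $x_0$ to zero at fixed $t$ would give $|z|^t|v^*x_0|\le c\alpha^t|x_0|$ for all real $x_0$ and all $t$. This is impossible for $\alpha<1$. Hence the procedure returns a feedback for such a system with probability at most $\delta$.

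Relative to the true system, the observations are shifted by $\Delta_Ax$ in experiment $0$ and by $\Delta_Be_i$ in experiment $i$. The likelihood ratios thus satisfy
$$
\mathbb E[L_\Delta L_{\Delta'}]=\exp\operatorname{tr}(\Delta\Omega\Delta'^\top)
$$
for a real matrix $0\preceq\Omega\preceq(4T/\sigma^2)I$.

Suppose that a mixture of such alternatives has $\mathbb E[L^2]\le2/\sqrt3$. Its total variation distance from the true law is then at most $\frac12(2/\sqrt3-1)^{1/2}<\frac14$. This contradicts the assumed return probability. It remains to construct such a mixture whenever one of the first two bounds fails.

**The mixture.** Take the span of the left singular vectors for $s_1,\dots,s_{2j}$. A complex symmetric bilinear form in dimension $2j$ vanishes identically on some subspace of dimension $j$. Hence the span contains a $j$-dimensional subspace $\mathcal V$ with $v^\top v'=0$ for all $v,v'\in\mathcal V$.

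For a unit vector $v\in\mathcal V$, set $\Delta_v=2\operatorname{Re}(vv^*Z)$. Then $v^*\Delta_v=v^*Z$, and
$$
\operatorname{tr}(\Delta_v\Omega\Delta_{v'}^\top)=2\operatorname{Re}\big[(v'^*v)(v^*Z\Omega Z^*v')\big].
$$
Choose an orthonormal basis $v_1,\dots,v_j$ of $\mathcal V$ that diagonalizes the compression of $Z\Omega Z^*$. Its eigenvalues $\mu_i$ lie in $[0,\mu]$, where $\mu=4Ts_{2j}^2/\sigma^2$. Let $v=j^{-1/2}\sum_i\pm v_i$ with independent uniform signs.

For two independent copies of $v$, let $\omega_i$ be the products of their signs. Set $S_1=j^{-1/2}\sum_i\omega_i$ and $S_2=j^{-1/2}\sum_i(\mu_i/\mu)\omega_i$. The trace above equals
$$
\frac{2\mu}jS_1S_2\le\frac\mu j\,(S_1^2+S_2^2).
$$
Both sums are sub-Gaussian with variance proxy one, so $\mathbb Ee^{aS_i^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. If (22) fails, then $\mu/j<1/16$, and the Cauchy–Schwarz inequality gives $\mathbb E[L^2]\le(1-4\mu/j)^{-1/2}\le2/\sqrt3$. This proves (22).

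For real $z$, use the single alternative $\Delta=vv^\top Z$, where $v$ is a real left singular vector for $s_1$. If $T<\sigma^2/(64s_1^2)$, then $\mathbb E[L^2]\le e^{1/16}<2/\sqrt3$.

**Summation.** Let $z$ attain the maximum in the definition of $H$. By (17) and (22),
$$
H=\sum_is_i^{-2}\le\gamma^2+2\sum_{j\le n/2}\frac{64T}{\sigma^2j}\le\gamma^2+\frac{128T}{\sigma^2}\log(en).\qquad\square
$$

Theorem 9 holds system by system, even for procedures tailored to that system. Together with Theorem 7, it leaves two cases.

- If $H\ge2m\gamma^2$, then $\mathcal C\le3(H-\gamma^2)$, and Algorithm 6 is optimal on this system up to logarithms.
- If $H<2m\gamma^2$, then $\mathcal C\le3m\gamma^2$, and the factor $n$ in Corollary 8 is replaced by the number of inputs.

## 5 Examples

### 5.1 Size of the uncertainty set

Before the maximization over the input set, the squared ellipsoidal residual bound of Chatzikiriakos et al. (2024) is at least
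$$
(m+1)\big(2\sqrt n+\sqrt{2\log(2/\delta)}\big)^2\,|\varphi|_\Sigma^2.
$$
The table compares this coefficient with $\rho_\delta^2$ for $m=1$ and $\delta=0.05$. Both multiply a quantity proportional to $1/T$. Theorem 2 additionally requires that the candidate be chosen without the batch used for the test.

| $n$ | 2 | 25 | 100 |
|---|---|---|---|
| Confidence set | 61 | 323 | 1032 |
| Theorem 2 | 27 | 27 | 27 |

### 5.2 A family with matching bounds

Let $1\le m<n$ and $0<\beta\le a\le1$. Consider
$$
A=\begin{bmatrix}2I_m&0\\0&(1-a)I_{n-m}\end{bmatrix},\qquad B=\begin{bmatrix}\beta I_m\\0\end{bmatrix},
$$
with arbitrary $A_{ux}$. The gain $K=[-(2/\beta)I_m\ \ 0]$ and (17) at $\zeta=1/2$ show that $2/\beta\le\gamma\le\sqrt5/\beta$. Moreover,
$$
H=\frac m{1+\beta^2}+\frac{n-m}{a^2},\qquad\mathcal C\le\frac{n-m}{a^2}+\frac{6m}{\beta^2}.
$$
We have $s_m(2)=\beta$ and $s_{n-m}(1)=a$. Since $\max\{1,\lfloor k/2\rfloor\}\ge k/3$, Theorem 9 yields
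$$
T\ge\frac{\sigma^2}{192}\max\Big\{\frac m{\beta^2},\frac{n-m}{a^2}\Big\}\ge\frac{\sigma^2(H+m\gamma^2)}{1344}.
$$
Thus (19) is tight up to logarithms throughout this family, whichever term dominates.

In particular, take $\sigma=m=a=1$ and $\beta=n^{-1/2}$. For fixed $\delta$, Algorithm 6 succeeds with $O(n\log^3n)$ samples per experiment, and every sound procedure needs $\Omega(n)$. From the sample size at which Algorithm 6 is guaranteed to succeed up to order $n^2/\log^2n$, the designs in Corollary 8 remain infeasible with high probability.

## 6 Conclusion

An end-to-end guarantee does not require an uncertainty set that contains the true system. Under Gaussian noise and with an independently chosen candidate, the robust LMI for a bilinear system remains a valid certificate at a radius that depends only on the failure probability. Combined with certainty equivalence, this gives a sample complexity governed by $H+m\gamma^2$ in place of $n\gamma^2$.

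The term $H$ is necessary on every system, up to a logarithm and an additive $\gamma^2$. We have shown the necessity of $m\gamma^2$ on a family of systems, and we do not claim it for every system. The proofs use Gaussian noise and regressors that are independent of it. Extensions to other noise distributions and to single trajectories remain open.

## References

Bordenave, C., and Capitaine, M. (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Communications on Pure and Applied Mathematics*, 69.

Chatzikiriakos, N., Strässer, R., Allgöwer, F., and Iannelli, A. (2024). End-to-end guarantees for indirect data-driven control of bilinear systems with finite stochastic data. arXiv:2409.18010.

Chen, Y., Cheng, C., and Fan, J. (2021). Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics*, 49.

Cruzeiro, A. B. (1983). Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *Journal of Functional Analysis*, 54.

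Dean, S., Mania, H., Matni, N., Recht, B., and Tu, S. (2020). On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*, 20.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica*, 80.

Hu, Y., Wierman, A., and Qu, G. (2022). On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*, 28.

Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *Advances in Neural Information Processing Systems*.

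Sattar, Y., Jedra, Y., Strässer, R., Allgöwer, F., Fazel, M., and Dean, S. (2026). Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338.

Sattar, Y., Oymak, S., and Ozay, N. (2022). Finite sample identification of bilinear dynamical systems. *IEEE Conference on Decision and Control*.

Simchowitz, M., and Foster, D. (2020). Naive exploration is optimal for online LQR. *International Conference on Machine Learning*.

Simpson, L., Baumgärtner, K., Köhler, J., and Diehl, M. (2026). Finite-sample bounds for multi-output system identification. arXiv:2603.19073.

Strässer, R., Berberich, J., and Allgöwer, F. (2023). Control of bilinear systems using gain-scheduling: Stability and performance guarantees. *IEEE Conference on Decision and Control*.

Toso, L. F., Ye, L., and Anderson, J. (2025). Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348.

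Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

Tu, S., Boczar, R., and Recht, B. (2018). Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Xu, L., Guo, B., and Ferrari-Trecate, G. (2021). Finite-sample-based spectral radius estimation and stabilizability test for networked control systems. arXiv:2103.02553.

Zeng, X., Liu, Z., Du, Z., Ozay, N., and Sznaier, M. (2023). On the hardness of learning to stabilize linear systems. arXiv:2311.11151.

Zhou, K., Doyle, J. C., and Glover, K. (1996). *Robust and Optimal Control*. Prentice Hall.

Zhou, Y., and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

## A Proof of Lemma 3

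We first bound the moments of alternating products.

**Lemma 10.** *Let $R\ge1$, and let $D_0,\dots,D_j$ be deterministic complex matrices with $\|D_i\|\le1$ and $\|D_i\|_F^2\le R$. For a standard Gaussian matrix $G$ and integers $j,q\ge1$,*
$$
\mathbb E\|D_0GD_1G\cdots GD_j\|^{2q}\le R\,(jqR)^{jq}.
$$

*Proof.* Call the product $X$, and use $\|X\|^{2q}\le\operatorname{tr}(XX^*)^q$. Represent this trace by a polygon whose $2jq$ edges are the occurrences of $G$ and $G^\top$. Each corner carries $D_0^*D_0$, $D_jD_j^*$, or one of $D_i,D_i^*$ with $0<i<j$.

By Wick's formula, the expectation is a sum over $(2jq-1)!!\le(jq)^{jq}$ pairings of the edges. Each pairing glues the polygon into a connected closed surface, which may be non-orientable. It contributes one trace per vertex, formed from the corner matrices at that vertex or their transposes. The Euler characteristic is at most two, so there are at most $jq+1$ vertices.

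Every such trace contains at least two factors derived from the $D_i$. This is clear if it contains a corner $D_0^*D_0$ or $D_jD_j^*$. Every other corner joins a row index of $G$ to a column index, whereas a pairing identifies indices of the same type. A trace made only of such corners therefore has even length.

Bounding two factors in Frobenius norm and the others in spectral norm shows that each trace has modulus at most $R$. The claim follows. $\square$

Now let $M=M_K^\theta$, $W(\zeta)=\zeta M(\zeta)\Delta$, $R=f/g^2\ge1$ and $s=1+1/(2g)\le3/2$. Enlarge $\mathcal D$ by the matrix $I/\sqrt{n+m}$ and the function $M/(2g)$.

By (16) and (18), on $|\zeta|=s$ every element of the enlarged set has spectral norm at most one and squared Frobenius norm at most $R$. Multiplication by the contractions in (4) preserves these bounds. Lemma 10 thus gives
$$
\mathbb E\|W(\zeta)^jD\|^{2q}\le R\,(9\varepsilon^2fjq)^{jq}\qquad(|\zeta|=s).
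$$
The function $\|W^jD\|^{2q}$ is subharmonic. By the Poisson formula, its maximum on the unit disc is at most $(s+1)/(s-1)\le5g$ times its mean on $|\zeta|=s$. Hence
$$
\mathbb E\|W^jD\|_\infty^{2q}\le5f\,(9\varepsilon^2fjq)^{jq}.
$$

For $1\le j\le k$, choose $q=\lceil k/j\rceil$, so that $k\le jq\le2k$. Markov's inequality yields
$$
\mathbb P\big[\|W^jD\|_\infty>\eta^j\big]\le5f\Big(\frac{18\varepsilon^2fk}{\eta^2}\Big)^{jq}\le5fe^{-2k}.
$$
By a union bound and the choice of $k$, with probability at least $1-\delta$ we have $\|W^jD\|_\infty\le\eta^j$ for all $1\le j\le k$ and all $D$ in the enlarged set.

By (17), $n+m\le2f\le e^k$. On the above event, $\|W^k\|_\infty\le\sqrt{n+m}\,8^{-k}\le1/4$. Therefore $I-W$ is invertible on the closed unit disc, with
$$
(I-W)^{-1}=(I-W^k)^{-1}\sum_{j=0}^{k-1}W^j.
$$
We have $I-\zeta\hat\theta[I;K]=(I-\zeta\Delta M)(I-\zeta(A+BK))$ and $\det(I-\zeta\Delta M)=\det(I-W)$. Thus $K$ stabilizes $\hat\theta$, and $M_K^{\hat\theta}=(I-W)^{-1}M$. It follows that
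$$
\|M_K^{\hat\theta}\|_\infty\le\tfrac43\Big(g+2g\sum_{j\ge1}\eta^j\Big)\le2g,
$$
$$
\|M_K^{\hat\theta}\Delta D\|_\infty=\|(I-W)^{-1}WD\|_\infty\le\tfrac43\sum_{j=1}^k\eta^j\le2\eta.\qquad\square
$$

## B Proof of Lemma 4

Write $\hat\theta=[\hat A\ \ \hat B]$, $\hat M=M_{\hat K}^{\hat\theta}$ and $M=M_K^{\hat\theta}$. Let $X$ be the stabilizing solution of the Riccati equation, and put $V=I+\hat B^\top X\hat B$.

For $x_0\in\mathbb C^n$ and $v\in\ell_2$, apply the input $u_t=\hat Kx_t+V^{-1/2}v_t$. The generating function of $(x_t,u_t)$ is $\hat Mx_0+Nv$, where
$$
N(\zeta)=\left(\begin{bmatrix}0\\I\end{bmatrix}+\zeta\hat M(\zeta)\hat B\right)V^{-1/2}.
$$
Completion of squares gives, in the norm of the Hardy space $H^2$,
$$
\|\hat Mx_0+Nv\|^2=x_0^*Xx_0+\|v\|^2.
$$
Hence multiplication by $N$ is an isometry of $H^2$, and its range is orthogonal to $\hat Mx_0$. In particular, $N^*N=I$ on the unit circle and $\|N\|_\infty=1$.

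The trajectory generated by $K$ is of the above form, so $Mx_0=\hat Mx_0+Nv$ for some $v$. By orthogonality, $v$ is the part of $N^*Mx_0$ with nonnegative Fourier indices.

On the unit circle, $N(\xi)^*=N(1/\xi)^\top$. The latter function is analytic and contractive for $|\xi|\ge1$. With $s=1+1/(2g)$, Cauchy's formula gives
$$
v(\zeta)=\frac1{2\pi\mathrm i}\oint_{|\xi|=s}\frac{N(1/\xi)^\top M(\xi)x_0}{\xi-\zeta}\,\mathrm d\xi\qquad(|\zeta|\le1).
$$
By (18), the numerator has norm at most $2\|Mx_0\|_\infty$. For $|\omega|\le\pi$, we have $|se^{\mathrm i\omega}-1|\ge\max\{s-1,2|\omega|/\pi\}$. Thus, for $|\zeta|=1$,
$$
\frac1{2\pi}\oint_{|\xi|=s}\frac{|\mathrm d\xi|}{|\xi-\zeta|}\le\frac s2\Big(1+\log\frac2{s-1}\Big)\le\frac34\big(1+\log(4g)\big).
$$
We conclude that
$$
\|\hat Mx_0\|_\infty\le\Big(1+\tfrac32\big(1+\log(4g)\big)\Big)\|Mx_0\|_\infty\le5\log(eg)\,\|Mx_0\|_\infty.
$$
Taking $x_0=Wa$ and maximizing over unit vectors $a$ proves the lemma. $\square$
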